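# Exact minimax rates for anisotropic functional deconvolution under degenerate fixed designs and long-memory errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A periodic bivariate function is observed through noisy convolutions along $M$ profiles, each sampled at $N$ fixed points. The two design densities have zeros of arbitrary polynomial order, and the errors have long memory within profiles. We bound the minimax $L^2$-risk over Besov balls of mixed smoothness by one noise term and two sampling terms, uniformly in $M$, $N$ and the noise level. Under Gaussian errors the bound is sharp up to constants for every product kernel, and for all admissible kernels unless the sampling error within profiles dominates. All logarithmic factors are identified, including an iterated logarithm on one boundary between regimes. We also construct an adaptive estimator. It loses a logarithmic factor only when a zero of the design determines the rate, and we prove that this loss is unavoidable.

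**AMS Subject Classification:** 62G05, 62G20, 62G08.

## 1 Introduction.

Let $f$ be an unknown real function on $[0,1]^2$, periodic in both variables, and suppose that the data are

$$
Y_{il}=\int_0^1 f(s,x_l)\,g(t_i-s,x_l)\,ds+\sigma\varepsilon_{il},\qquad i=1,\dots,N,\quad l=1,\dots,M. \tag{1}
$$

The real kernel $g$ is known. The points $0<t_1<\dots<t_N\le1$ and $0<x_1<\dots<x_M\le 1$ are deterministic. Typically they are quantiles of densities $h_1,h_2$ with zeros of orders $\beta_1,\beta_2$. To describe the errors, fix $0<\alpha\le1$ and put, for $w\in\mathbb R^N$,

$$
\mathcal V_\alpha(w)=\int_{-\pi}^{\pi}|\widehat w(\lambda)|^2|\lambda|^{\alpha-1}d\lambda,\qquad \widehat w(\lambda)=\sum_{k=1}^N w_ke^{\mathrm ik\lambda}. \tag{2}
$$

**Assumption A.0.** The vectors $(\varepsilon_{il})_{i\le N}$, $l\le M$, are independent and centered, and $\mathbb E\exp(\sum_i w_i\varepsilon_{il})\le\exp(C_0\mathcal V_\alpha(w))$ for all $w$ and $l$.

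**Assumption A.1** (for lower bounds only). These vectors are Gaussian, and their covariance matrices satisfy $w^T\Sigma_lw\ge c_0\mathcal V_\alpha(w)$ with $c_0>0$.

Both assumptions hold for stationary Gaussian errors with spectral density of order $|\lambda|^{\alpha-1}$. Examples are fractional Gaussian noise with Hurst index $1-\alpha/2$ and the corresponding fractional ARIMA processes.

Wavelet methods for inverse problems go back to Donoho (1995). Benhaddou, Pensky and Picard (2013) treated the anisotropic functional model with regular design and white noise. Long memory under regular design was studied by Wang (1997) and Wishart (2013), and by Benhaddou and Liu (2019) in the anisotropic case. Designs with zeros were analyzed, in one dimension and with independent errors, by Antoniadis, Pensky and Sapatinas (2014) and Pensky (2013), whose bounds agree up to logarithmic factors. Benhaddou (2026) considers a univariate signal with long-memory errors and random design densities bounded away from zero.

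The closest work is Benhaddou (2019), cited below as [B]. It considers model (1) with $0<\beta_1,\beta_2<1$ and states upper and lower bounds that differ by logarithmic factors. It assumes that all eigenvalues of $\Sigma_l$ are of order $N^{1-\alpha}$. After rescaling the errors, this is our case $\alpha=1$ with $\sigma^2$ replaced by $\sigma^2N^{1-\alpha}$, so our results apply to that noise model. The eigenvalue condition excludes every fixed stationary process when $\alpha<1$, because the smallest eigenvalue is at most $\operatorname{Var}(\varepsilon_{1l})$.

Our aim is to determine the minimax risk in model (1) up to constants. We improve the main theorems of [B] in four ways.

1. The logarithmic gap is closed in every regime and on every boundary between regimes. The exact cost of adaptation is also found.
2. The orders $\beta_1,\beta_2$ are arbitrary positive numbers, so $1/h_1$ and $1/h_2$ need not be integrable.
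3. Stationary long memory is covered. It produces a new exponent, in which the memory parameter multiplies the order of the zero.
4. The error caused by discrete sampling is included, with no relation imposed between $M$ and $N$. This error cannot be omitted (Remark 3).

Section 2 constructs the estimators, Section 3 states the risk bounds, and Section 4 gives the proofs.

## 2 Estimation Algorithm.

Distances are measured on the circle $\mathbb R/\mathbb Z$, and the nodes are extended by $t_{i+N}=t_i+1$ and $x_{l+M}=x_l+1$. Constants in $\lesssim$ and $\asymp$ never depend on $M$, $N$, $\sigma$, the radius $A$ of the Besov ball, or running indices. An unmarked norm is the $L^2$ or $\ell_2$ norm. Let $K_x$ be convolution with $g(\cdot,x)$, let $g_m(x)$ be the Fourier coefficients of $g(\cdot,x)$, and let $\nabla$ be the difference operator in $m$.

**Assumption A.2.** For some $\nu>1/2$ and each $r=0,1,\dots$, uniformly in $m$ and $x$,

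$$
|g_m(x)|\gtrsim(1+|m|)^{-\nu},\qquad |\nabla^rg_m(x)|\le C_r(1+|m|)^{-\nu-r}. \tag{3}
$$

No smoothness in $x$ is required. An example is $g_m(x)=(1+2\pi\mathrm im\,a(x))^{-\nu}$, with $a$ bounded away from $0$ and $\infty$. Remark 5 shows that the kernels of [B] satisfy A.2.

**Assumption A.3.** For some points $t^\circ,x^\circ$ and some $\beta_1,\beta_2>0$,

$$
\int_{t_i}^{t_{i+1}}|t-t^\circ|^{\beta_1}dt\asymp\frac1N,\qquad \int_{x_l}^{x_{l+1}}|x-x^\circ|^{\beta_2}dx\asymp\frac1M. \tag{4}
$$

We state one-dimensional facts for the variable $t$, writing $\beta=\beta_1$. They hold for $x$ with $(M,\beta_2)$ in place of $(N,\beta_1)$. Call $[t_i,t_{i+1}]$ a cell, let $t^*$ be the midpoint of a longest cell, and set $\delta_0=N^{-1/(1+\beta)}$.

**Lemma 1.** *A cell containing $t$ has length of order*

$$
\delta(t)=N^{-1}(|t-t^*|+\delta_0)^{-\beta}, \tag{5}
$$

*and*

$$
\#\{i\le N:|t_i-t^*|\le\varrho\}\lesssim N\varrho^{1+\beta}\quad\text{for every }\varrho>0. \tag{6}
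$$

*The cells can be split into classes $X_0,\dots,X_{\bar h}$, with $2^{\bar h}\asymp N$, such that $X_h$ consists of $\asymp2^h$ cells of length $\asymp\delta_h:=\delta_02^{-h\beta/(1+\beta)}$.*

**Interpolation.** Fix an integer $R>\nu$ and assume $M,N>2R$. By rescaling a fixed smooth step to the middle third of each cell, form a partition of unity $(\pi_i)$ with $\pi_i$ supported in $[t_{i-1},t_{i+1}]$. Then $\pi_i=1$ on the interval $O_i$ made of the two thirds of cells adjacent to $t_i$. For an $N$-periodic sequence $z$, let $\mathcal L_iz$ be the polynomial of degree less than $R$ interpolating $z$ at $t_i,\dots,t_{i+R-1}$. Define

$$
Qz=\sum_i\pi_i\,\mathcal L_iz=\sum_iz_i\phi_i. \tag{7}
$$

We apply $Q$ and $\mathcal L_i$ to a function through its values at the nodes. Neighboring cells have comparable lengths. Hence $\phi_i$ is supported in $J_i=[t_{i-R},t_{i+R}]$, $|\phi_i^{(r)}|\lesssim\delta(t_i)^{-r}$, and $\sum_i\phi_i=1$. The corresponding functions of $x$ are denoted by $\varphi_l$.

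**Empirical coefficients.** Let $\psi_{jk}$, $j\ge0$, $0\le k<2^j$, be periodized Meyer wavelets with smooth Fourier transform. We count the constant function as one more element of level $0$, located at $0$. For $\omega=(j_1,k_1;j_2,k_2)$ let $\psi_\omega=\psi_{j_1k_1}\otimes\psi_{j_2k_2}$ and $\theta_\omega=\langle f,\psi_\omega\rangle$. Functions are identified with their coefficient sequences.

The vaguelettes $U^l_{jk}=(K_{x_l}^*)^{-1}\psi_{jk}$ put weight near $t^*$, where there are too few observations. We therefore modify them. Fix $0<\kappa\le1/4$, and let $\varrho_j=\kappa2^{-j}$ and $\mathcal I_j=[t^*-\varrho_j,t^*+2\varrho_j]$. Set $U^l_{jk}$ to zero on $[t^*-\varrho_j,t^*+\varrho_j]$. On the rest of $\mathcal I_j$, add the polynomial of degree less than $R$ that restores the moments of order less than $R$ over $\mathcal I_j$. Call the result $\widetilde U^l_{jk}$. The same operation at $x^*$ turns $\psi_{jk}$ into $\widetilde\psi_{jk}$. Put

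$$
y_\omega=\sum_{l=1}^M\sum_{i=1}^N\langle\varphi_l,\widetilde\psi_{j_2k_2}\rangle\,\langle\phi_i,\widetilde U^l_{j_1k_1}\rangle\,Y_{il},\qquad \eta_\omega=y_\omega-\mathbb Ey_\omega. \tag{8}
$$

Let $\bar\beta=\max(\beta_1,\beta_2)+3$ and $e_{jk}(t)=2^{j/2}(1+2^j|t-2^{-j}k|)^{-\bar\beta}$.

**Lemma 2.** *Under A.2, for each integer $r\ge0$,*

$$
|\partial^rK_x\psi_{jk}|\lesssim2^{j(r-\nu)}e_{jk},\qquad |\partial^{-r}U^l_{jk}|\lesssim2^{j(\nu-r)}e_{jk},\qquad |\widetilde U^l_{jk}|\lesssim2^{j\nu}e_{jk}. \tag{9}
$$

*Here $\partial^{-r}$ is the periodic primitive of order $r$ with mean zero, and for the constant basis function only $r=0$ is meant in the second bound. Moreover, $\widetilde U^l_{jk}$ has a primitive bounded by $C2^{j(\nu-1)}e_{jk}$ on $[-1,2]$. The same bounds hold for $\psi_{jk}$ and $\widetilde\psi_{jk}$ with $\nu=0$. The constants do not depend on $\kappa$.*

The statistics (8) are biased, but the bias is described by a known operator close to the identity. Let

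$$
T_lF=\sum_{j,k}\langle K_{x_l}F,\widetilde U^l_{jk}\rangle\psi_{jk}\quad(1\le l\le M),\qquad T_0F=\sum_{j,k}\langle F,\widetilde\psi_{jk}\rangle\psi_{jk},
$$

where $T_l$ acts in $t$ and $T_0$ acts in $x$. Let $(\Lambda_lf)(t)$ be the value at $x_l$ of the $L^2(O_l)$-projection of $f(t,\cdot)$ onto polynomials of degree less than $R$. Define

$$
Tf=T_0\Big[f+\sum_l\varphi_l(x)(T_l-\mathrm{Id})\Lambda_lf\Big],\qquad f^\sharp=\sum_l\varphi_l(x)\,K_{x_l}^{-1}QK_{x_l}f(\cdot,x_l). \tag{10}
$$

**Lemma 3.** *Under A.0, A.2 and A.3, $\mathbb Ey=Tf^\sharp$ and $\|T-\mathrm{Id}\|_{L^2\to L^2}\lesssim\kappa^{1/2}$.*

From now on $\kappa$ is a constant for which $\|T-\mathrm{Id}\|\le1/8$.

**Blocks.** At level $j$, rank the points $2^{-j}k$ by increasing distance from $t^*$. For $0\le a\le j$, let $B(j,a)$ consist of the $k$ whose ranks lie in $(2^{j-a-1},2^{j-a}]$. The constant function belongs to $B(0,0)$. Thus

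$$
|B(j,a)|\asymp2^{j-a},\qquad |2^{-j}k-t^*|+2^{-j}\asymp2^{-a}\quad\text{for }k\in B(j,a). \tag{11}
$$

For $n\in\{0,1,\dots\}^4$, the block $B_n$ consists of the $\omega$ with

$$
j_1=n_1+n_3,\quad k_1\in B(j_1,n_3),\qquad j_2=n_2+n_4,\quad k_2\in B(j_2,n_4),
$$

where the second ranking refers to $x^*$. Its size is $D_n\asymp2^{n_1+n_2}$. Put

$$
b=\big(2\nu+\alpha,\ 1,\ 2\nu-1+\alpha(1+\beta_1),\ \beta_2\big),\qquad v_n=\frac{\sigma^2}{MN^\alpha}\,2^{b\cdot n-n_1-n_2}. \tag{12}
$$

We use two partitions of the indices $n$ into groups. In the *fine* partition each group is a single $n$. In the *coarse* partition a group collects all $n$ with given values of $n_1$, $n_2$ and $m=\lfloor b_3n_3+b_4n_4\rfloor$. For a group $G$, write $|G|$ for its number of blocks and $v_G=\max_{n\in G}v_n$. We also write $G$ for the union of these blocks.

**Lemma 4.** *Under A.0, A.2 and A.3, for every group $G$ and every real vector $c$ supported on $G$,*
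$$\mathbb E\exp\langle c,\eta\rangle\le\exp(Cv_G\|c\|^2).$$

**The estimator.** Choose a partition and weights $\Xi_G\ge0$. Let $\Omega_0=\{\omega:2^{j_1}\le N,\ 2^{j_2}\le M\}$. For $I\subset\Omega_0$ put $k_n=|I\cap B_n|$ and

$$
\operatorname{pen}(I)=\gamma\sum_{G:\,G\cap I\ne\emptyset}v_G\Big\{\sum_{n\in G}k_n\ln\frac{eD_n}{k_n}+|G|+\Xi_G\Big\}. \tag{13}
$$

Terms with $k_n=0$ vanish, and $\gamma$ is a sufficiently large multiple of the constant in Lemma 4. Let $z_I$ be the vector $z$ with its coordinates outside $I$ set to zero. Define $\mathcal H(z)=z_{\hat I}$, where $\hat I\subset\Omega_0$ maximizes $\|z_I\|^2-4\operatorname{pen}(I)$. The maximizer is found by sorting within blocks and then deciding which groups to keep. Our estimator $\widehat f$ is the result of $\lceil R\log_2N\rceil$ steps of

$$
\theta^{(0)}=0,\qquad\theta^{(k+1)}=\mathcal H\big(y+(\mathrm{Id}-T)\theta^{(k)}\big). \tag{14}
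$$

Penalties of type (13) are due to Birgé and Massart (2001). They were used for inverse problems by Johnstone and Paul (2014), and Akakpo (2016) applies penalized selection to hyperbolic wavelets. Recursion (14) is a variant of the iterative hard thresholding of Blumensath and Davies (2009). Together with the modified vaguelettes, it takes the place of the Galerkin step that Pensky (2013) uses near a zero.

## 3 Convergence rates and asymptotic optimality.

Let $1\le p,q\le\infty$ and $p'=\min(p,2)$. For $i=1,2$ put $s_i^*=s_i+1/2-1/p$ and $s_i'=s_i+1/2-1/p'$.

**Assumption A.4.** The function $f$ lies in

$$
B^{s_1,s_2}_{p,q}(A)=\big\{f:\|(Z_{j_1j_2})\|_q\le A\big\},\qquad Z_{j_1j_2}=2^{j_1s_1^*+j_2s_2^*}\big\|(\theta_\omega)_{k_1,k_2}\big\|_p, \tag{15}
$$

where $(1/p-1/2)_+<s_1<R-\nu$ and $1/p<s_2<R$. The endpoint $s_2=1/p$ is also allowed if $q=1$ and $p\le2$.

The condition on $s_2$ ensures that the profiles $f(\cdot,x_l)$ are defined. Passing to another sufficiently regular wavelet basis changes the norm only by a bounded factor. We study

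$$
R_{MN}=\inf_{\tilde f}\sup_{f\in B^{s_1,s_2}_{p,q}(A)}\mathbb E\|\tilde f-f\|^2 .
$$

Put $\chi=\sigma^2/(A^2MN^\alpha)$, assume $0<\chi\le1$, and let $L=\ln(e^e/\chi)$. With $s_3=s_1^*$ and $s_4=s_2^*$, let $d_r=2s_r/(2s_r+b_r)$. Explicitly,

$$
d_1=\frac{2s_1}{2s_1+2\nu+\alpha},\quad d_2=\frac{2s_2}{2s_2+1},\quad d_3=\frac{2s_1^*}{2s_1^*+2\nu-1+\alpha(1+\beta_1)},\quad d_4=\frac{2s_2^*}{2s_2^*+\beta_2}. \tag{16}
$$

The first two exponents come from functions spread over the whole square. The last two come from functions concentrated near a zero of the design. Set

$$
d=\min_rd_r,\qquad\tau=2(1-d),\qquad S=\{r:d_r=d\},\qquad P=S\cap\{3,4\}.
$$

If $p\ne2$, let $\xi_1=\min(|S|-1,2)$. If $p=2$, let $\xi_1=1$ when $S$ meets both $\{1,3\}$ and $\{2,4\}$, and $\xi_1=0$ otherwise. Put $\xi_2=|S|-1-\xi_1$ and

$$
\xi=\xi_1(1-\tau/q)_++\xi_2(1-\tau/p).
$$

We shall see that $\tau<p$ whenever $\xi_2>0$. The noise term is

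$$
\Psi=\chi^d\big\{L^\xi+\mathbb I(|P|=2)(\ln L)^d\big\}. \tag{17}
$$

In particular, $\Psi=\chi^d$ when the smallest exponent in (16) is unique. With $N_1=N$ and $N_2=M$, the sampling terms are

$$
\Delta_i=N_i^{-2\min\{s_i,\ s_i^*/(1+\beta_i)\}}\,(\ln N_i)^{(1-2/q)_+\mathbb I(\beta_is_i=1/2-1/p)},\qquad i=1,2. \tag{18}
$$

**Theorem 1.** *Under A.0–A.4,*
$$R_{MN}\gtrsim A^2(\Psi+\Delta_2).$$
*If $g(t,x)=g^{(1)}(t)g^{(2)}(x)$ is a product kernel, then $R_{MN}\gtrsim A^2(\Psi+\Delta_1+\Delta_2)$.*

The upper bounds rest on two more lemmas.

**Lemma 5.** *Under A.2–A.4, $\|f-f^\sharp\|^2\lesssim A^2(\Delta_1+\Delta_2)$.*

Let $\theta_{n,(i)}$ be the $i$-th largest modulus of a coefficient in $B_n$, and let

$$
\mathcal R_n=\min_{0\le k\le D_n}\Big\{\sum_{i>k}\theta_{n,(i)}^2+v_nk\ln(eD_n/k)\Big\}.
$$

**Lemma 6.** *Under A.0 and A.2–A.4, $\mathbb E\|\widehat f-f\|^2\lesssim\mathcal E_1+\mathcal E_2+\mathcal E_3+A^2(\Delta_1+\Delta_2)$, where*

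$$
\mathcal E_1=\sum_n\mathcal R_n,\qquad \mathcal E_2=\sum_G\min\{\|\theta_G\|^2,\ v_G(|G|+\Xi_G)\},\qquad \mathcal E_3=\sum_Gv_Ge^{-\Xi_G}.
$$

Let $\bar b=1+\max_rb_r$, $\xi_0=\mathbb I(|P|=2)\min(1,\tau/q)$ and $\ln_+=\max(\ln,0)$.

**Theorem 2.** *Assume A.0 and A.2–A.4. Let $\widehat f$ use the fine partition and the weights*

$$
\Xi_n=\bar b\sum_{r\notin P}n_r+2\ln_+\Big(\chi^{1-d}L^{\xi_0}\,2^{\sum_{r\in P}b_rn_r}\Big). \tag{19}
$$

*Then*

$$
\sup_{f\in B^{s_1,s_2}_{p,q}(A)}\mathbb E\|\widehat f-f\|^2\lesssim A^2(\Psi+\Delta_1+\Delta_2).
$$

*Consequently, if A.1 also holds, then*

$$
R_{MN}\asymp A^2(\Psi+\Delta_1+\Delta_2)
$$

*for every product kernel, and for every kernel satisfying A.2 when $\Delta_1\lesssim\Psi+\Delta_2$.*

**Theorem 3.** *Assume A.0 and A.2–A.4.*

*(i) Let $\widehat f$ use the coarse partition and the weights $\Xi_G=\bar b(n_1+n_2+m)$. This estimator does not depend on $(s_1,s_2,p,q,A)$, and*

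$$
\sup_{f\in B^{s_1,s_2}_{p,q}(A)}\mathbb E\|\widehat f-f\|^2\lesssim A^2\big\{\Psi+\mathbb I(P\ne\emptyset)(\chi L)^d+\Delta_1+\Delta_2\big\}.
$$

*(ii) Assume also A.1 and $P\ne\emptyset$, and fix $d'>d$. There are $c,\chi_0>0$ such that, for $\chi\le\chi_0$, every estimator whose risk at $f=0$ is at most $A^2\chi^{d'}$ has maximal risk at least $cA^2(\chi L)^d$ over $B^{s_1,s_2}_{p,q}(A)$.*

**Remark 1.** In the noise model of [B] one has $b=(2\nu+1,1,2\nu+\beta_1,\beta_2)$, and $d$ is the exponent in formula (39) there. The bounds of [B] leave a gap between $\chi^d$ and $(\chi L)^d$, with a further logarithm on some boundaries. Off the boundaries, the true noise term is $\chi^d$. It is attained adaptively if $S=\{1\}$ or $\{2\}$. If $S=\{3\}$ or $\{4\}$, the factor $L^d$ must be paid by any estimator that has a polynomially faster rate on a smoother ball.

**Remark 2.** For stationary long memory, $d_1$ and $d_3$ are strictly larger than their counterparts in Remark 1. The exponent $d_1$ is known from regular designs (Wang (1997), Benhaddou and Liu (2019)). The exponent $d_3$ appears to be new. For $p=2$ one has $d_3<d_1$ exactly when $\beta_1>1/\alpha$, so long memory moves the critical order of the zero from $1$ to $1/\alpha$.

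**Remark 3.** For a fixed design, Theorem 2 of [B] needs sampling terms, even when $M=N$. Take $\alpha=1$, $p=q=2$, $s_2=3/5$, $\beta_2=1/2$ and $s_1$ large. That theorem gives $N^{-12/11}$ up to logarithms, while our Theorem 1 gives $R_{MN}\gtrsim A^2N^{-4/5}$. The discrepancy arises because [B] averages over the design and drops the quadrature error. Risks made of a noise term and a sampling term also occur in Cai and Yuan (2011) and DeVore et al. (2025), for direct observations.

**Remark 4.** Let $\sigma/A$ be fixed. Then $\Delta_1\lesssim\Psi$ if $M\le N^c$ with $c<\min\{2s_1+2\nu,(2s_1^*+2\nu-1)/(1+\beta_1)\}$. Likewise $\Delta_2\lesssim\Psi$ if $N^\alpha\le M^c$ with $c<\min\{2s_2,(2s_2^*-1)/(1+\beta_2)\}$. We do not claim that $\Delta_1$ is necessary for each non-product kernel, since different profiles may then carry complementary information. As in [B], the quantities $\alpha,\sigma,\beta_1,\beta_2$ are taken as known.

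**Remark 5.** In [B], $|g_m(x)|\asymp(1+|m|)^{-\nu}$ with $\nu\ge1$, and the vaguelette of a Daubechies wavelet $\psi_{j0}$ is supported within $O(2^{-j})$ of $0$. Its $L^1$ norm is then $O(2^{j(\nu-1/2)})$, so the $r$-th differences of its Fourier coefficients are $O(2^{j(\nu-1/2-r)})$. Divide these coefficients by $2^{-j/2}\widehat\psi(2\pi m2^{-j})$. Since $\widehat\psi$ is smooth and has no zeros for $0<|\lambda|<4\pi$, this gives $|\nabla^r(1/g_m)|\lesssim(1+|m|)^{\nu-r}$, and hence (3).

## 4 Proofs.

Dividing the data by $A$, we assume $A=1$. We first collect some facts used in both the lower and the upper bounds. The letter $\epsilon$ denotes a sufficiently small positive constant.

*Block arithmetic.* Let $\theta_n$ be the restriction of $\theta$ to $B_n$, and put

$$
z_n=2^{j_1s_1^*+j_2s_2^*}\|\theta_n\|_p,\qquad \zeta_n=\chi^{1/2}2^{\sum_r(s_r+b_r/2)n_r},\qquad \mu_r=\tau s_r-db_r.
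$$

Then $Z_{j_1j_2}$ is the $\ell_p$ norm of the $z_n$ at level $(j_1,j_2)$. Also $\mu_r=(2s_r+b_r)(d_r-d)\ge0$, with equality exactly on $S$. Substitution gives

$$
D_nv_n\asymp\chi^d2^{-\mu\cdot n}\zeta_n^\tau,\qquad \|\theta_n\|_p\asymp v_n^{1/2}D_n^{1/p}\,z_n/\zeta_n. \tag{20}
$$

Moreover $\mu_1=\mu_3+d\alpha\beta_1+\tau/p-1$ and $\mu_2=\mu_4+d\beta_2+\tau/p-1$. Since $\tau<2$, it follows that

$$
\mu_i>\tau/p'-1,\qquad i=1,2. \tag{21}
$$

In particular, $\tau<p'$ if $S$ meets $\{1,2\}$. This is the case whenever $\xi_2>0$.

Fix the coordinates $n_r$, $r\notin S$, and call $\{n:2^h\le\zeta_n<2^{h+1}\}$ the $h$-th *slice*, $h\in\mathbb Z$. On it all coordinates are $O(L_h)$, where $L_h=L(1+h_+)$. We claim that

$$
\text{a slice meets }O(L_h^{\xi_1})\text{ levels }(j_1,j_2),\text{ each in }O(L_h^{\xi_2})\text{ blocks.} \tag{22}
$$

Indeed, $\log_2\zeta_n$ equals $d^{-1}\sum_{r\in S}s_rn_r$ plus a constant. On $\mathbb R^S$, the forms $n_1+n_3$, $n_2+n_4$ and $\sum_{r\in S}s_rn_r$ have rank $\xi_1+1$, because $s_i^*=s_i$ exactly when $p=2$. So the levels met by a slice lie within bounded distance of an affine space of dimension $\xi_1$. The blocks of the slice at one level lie within bounded distance of an affine space of dimension $|S|-\xi_1-1=\xi_2$. This proves (22).

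*Envelopes.* The function $e_{jk}$ changes by a bounded factor over distances $O(2^{-j})$. Also $\sum_ke_{jk}\lesssim2^{j/2}$ and $\int e_{jk}\lesssim2^{-j/2}$. Hölder's inequality therefore gives

$$
\Big\|\sum_kc_ke_{jk}\Big\|_p\lesssim2^{j(1/2-1/p)}\|c\|_p,\qquad \Big\|\Big(\int|F|e_{jk}\Big)_k\Big\|_p\lesssim2^{j(1/p-1/2)}\|F\|_p. \tag{23}
$$

*Sampling terms.* In either direction, omit the subscript and set $\Gamma_h=\delta_h^{s^*}2^{h(1/2-1/p)_+}$. This is a geometric sequence starting at $N^{-s^*/(1+\beta)}$. For $p\le2$ it decreases. For $p>2$ it ends at $\Gamma_{\bar h}\asymp N^{-s}$, and it is constant exactly when $\beta s=1/2-1/p$. Hence

$$
\sup_{\|W\|_q\le1}\sum_{h=0}^{\bar h}\Gamma_h^2W_h^2\asymp\Delta. \tag{24}
$$

Since $\beta>0$, the matrix

$$
\mathcal M_{hj}=\min\{2^j\delta_h,(2^j\delta_h)^{-1}\}^\epsilon \tag{25}
$$

has bounded row and column sums. It and its transpose are therefore bounded on $\ell_q$.

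*Sobolev norms.* By (3), $\|K_xF\|_{H^\nu}\asymp\|F\|$. Recall that $\|u\|_{H^\nu}^2\asymp\|u\|^2+|u|_\nu^2$. Here $|u|_\nu=\|u^{(\nu)}\|$ for integer $\nu$. Otherwise, with $k=\lfloor\nu\rfloor$,

$$
|u|_\nu^2=\iint\frac{|u^{(k)}(t)-u^{(k)}(t')|^2}{|t-t'|^{1+2(\nu-k)}}\,dt\,dt'.
$$

These formulas show that $|u|_\nu^2$ is at least the sum of its restrictions to disjoint cells. They also show that $\|\sum u_i\|_{H^\nu}^2\lesssim\sum\|u_i\|_{H^\nu}^2$ when the supports have bounded overlap.

**Proof of Theorem 1.**

*Information bound.* The Kullback divergence between $\mathbb P_f$ and $\mathbb P_{f'}$ is a quadratic form $\mathcal K(f-f')$. We show that at least a quarter of the indices of each block satisfy

$$
\mathcal K(\psi_\omega)\lesssim1/v_n,\qquad\omega\in B_n. \tag{26}
$$

Such indices will be called *good*.

Let $z_i=K_{x_l}\psi_{jk}(t_i)$ and $m_{jk}=2^{-j/2}\sum_ie_{jk}(t_i)$. By (9),

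$$
\|z\|_1\lesssim2^{j(1/2-\nu)}m_{jk},\qquad |z_1|+|z_N|+\sum_{i<N}|z_{i+1}-z_i|\lesssim2^{j(1/2-\nu)}.
$$

Hence $|\widehat z(\lambda)|\lesssim2^{j(1/2-\nu)}\min(m_{jk},|\lambda|^{-1})$. By A.1, Parseval's identity and the Cauchy–Schwarz inequality,

$$
z^T\Sigma_l^{-1}z=\sup_{w\ne0}\frac{\langle z,w\rangle^2}{w^T\Sigma_lw}\lesssim\int_{-\pi}^\pi|\widehat z(\lambda)|^2|\lambda|^{1-\alpha}d\lambda\lesssim2^{j(1-2\nu)}m_{jk}^\alpha.
$$

By (11), and by (6) applied to dyadic shells,

$$
\sum_{k\in B(j,a)}m_{jk}\lesssim\sum_i(1+2^a|t_i-t^*|)^{1-\bar\beta}\lesssim N2^{-a(1+\beta_1)}.
$$

So $m_{jk}\lesssim N2^{-j-a\beta_1}$ for at least half of the $k\in B(j,a)$. The same count in $x$ gives $\sum_l\psi_{jk}(x_l)^2\lesssim M2^{-a\beta_2}$ for at least half of the $k\in B(j,a)$. For pairs of such indices,

$$
\mathcal K(\psi_\omega)\lesssim\sigma^{-2}\,2^{j_1(1-2\nu)}(N2^{-j_1-n_3\beta_1})^\alpha\,M2^{-n_4\beta_2}=1/v_n,
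$$

which is (26).

We use two standard results (Tsybakov (2009), Chapter 2). By Assouad's lemma, the minimax risk over a cube $\{\theta_\omega=\pm a_\omega\}$ is $\gtrsim\sum a_\omega^2$ if neighboring vertices have divergence at most $1$. By Fano's lemma, the minimax risk over $f_0,\dots,f_k$, $k\ge2$, is $\gtrsim a^2$ if these functions are $a$-separated and $\mathcal K(f_i-f_0)\le(\ln k)/16$.

*The term $\chi^dL^\xi$.* Given a finite set of blocks, let $\theta_\omega=\pm cv_n^{1/2}$ on their good indices, and let all other coefficients vanish. For small $c$, (26) allows Assouad's lemma, which gives the bound $\sum_nD_nv_n$ up to a constant. By (20), $z_n\lesssim c\zeta_n$. The single block $n=0$ gives $R_{MN}\gtrsim\chi$, so we may assume that $\chi$ is small.

For $L^{-3}\le\zeta\le1$ and $C=\max_r(s_r+b_r/2)$, let

$$
\mathcal N(\zeta)=\{n:\ n_r=0\text{ for }r\notin S,\quad2^{-C}\zeta<\zeta_n\le\zeta\}.
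$$

This set has $\asymp L^{|S|-1}=L^{\xi_1+\xi_2}$ elements and is covered by boundedly many slices. On it $D_nv_n\asymp\chi^d\zeta^\tau$.

If $q>\tau$, use all of $\mathcal N(\zeta)$ with $\zeta=L^{-\xi_1/q-\xi_2/p}$. By (22), the cube lies in the Besov ball when $c$ is small. The bound is $\chi^d\zeta^\tau L^{\xi_1+\xi_2}=\chi^dL^\xi$.

If $q\le\tau$, take $\zeta=L^{-\xi_2/p}$. By (22) and the pigeonhole principle, some level contains $\asymp L^{\xi_2}$ blocks of $\mathcal N(\zeta)$. Using only these blocks gives an admissible cube and the bound $\chi^dL^{\xi_2(1-\tau/p)}=\chi^dL^\xi$.

*The iterated logarithm.* Let $|P|=2$ and $\zeta=(\ln L)^{-1/2}$. There are $\asymp L$ blocks in $\mathcal N(\zeta)$ with $n_1=n_2=0$. Choose one good index in each, and consider $0$ together with the functions $c(v_n\ln L)^{1/2}\psi_\omega$. They lie in the ball for small $c$. Their divergences from $0$ are $O(c^2\ln L)$, and their squared distances are of order $\chi^d\zeta^\tau\ln L=(\chi\ln L)^d$. Fano's lemma completes the proof that $R_{MN}\gtrsim\Psi$.

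*The sampling terms.* In the direction $t$ let $K=K_{x_1}$. In the direction $x$ let $K=\mathrm{Id}$ and $\nu=0$. Fix a nonzero smooth function with compact support in $(0,1)$, and let $u_h$ be the sum of its copies stretched to the cells of $X_h$. For $\|W\|_q\le1$ put

$$
u=\sum_hW_h\,\delta_h^{s+\nu}(2^h\delta_h)^{-1/p}u_h,\qquad F=K^{-1}u.
$$

The wavelet coefficients of $F$ are $\langle u,U_{jk}\rangle$. Apply (9) and (23), first integrating by parts $R$ times when $2^j\delta_h>1$. This gives

$$
2^{js^*}\|(\langle u_h,U_{jk}\rangle)_k\|_p\lesssim2^{j(s+\nu)}(2^h\delta_h)^{1/p}\min\{1,(2^j\delta_h)^{-R}\}.
$$

Since $0<s+\nu<R$, the boundedness of (25) shows that $F$ has bounded Besov norm. On the other hand, rescaling each cell gives

$$
\|F\|^2\gtrsim|u|_\nu^2\gtrsim\sum_hW_h^2\,\delta_h^{2s^*}2^{h(1-2/p)}.
$$

We can make this $\gtrsim\Delta$: use (24) if $p\ge2$, and $W=(1,0,\dots,0)$ if $p<2$.

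The function $u$ vanishes at all nodes. So the functions $f(t,x)=\pm cF(x)$ produce the same data, which proves $R_{MN}\gtrsim\Delta_2$. For a product kernel, every $K_{x_l}$ is a multiple of $K_{x_1}$. Then $f(t,x)=\pm cF(t)$ also produce the same data, and $R_{MN}\gtrsim\Delta_1$. $\Box$

**Proof of Lemma 1.** For a cell $J$, condition (4) says that $|J|(\operatorname{dist}(J,t^\circ)+|J|)^\beta\asymp1/N$. Hence $|J|\lesssim\delta_0\lesssim\operatorname{dist}(J,t^\circ)+|J|$. This gives (5) with $t^\circ$ in place of $t^*$. A longest cell thus has length $\asymp\delta_0$ and, since $\beta>0$, lies within $O(\delta_0)$ of $t^\circ$. So (5) holds as stated.

For $\varrho\le1/2$, the number of cells meeting $\{|t-t^*|\le\varrho\}$ is of order

$$
1+\int_{|t-t^*|\le\varrho}\frac{dt}{\delta(t)}\asymp N(\varrho+\delta_0)^{1+\beta}.
$$

No node lies within $c\delta_0$ of $t^*$, so (6) follows. The same count shows that the $k$-th closest cell to $t^*$ has length $\asymp\delta_0k^{-\beta/(1+\beta)}$. Group these ranks dyadically, merging the last incomplete group with the preceding one. $\Box$

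**Proof of Lemma 2.** The assertions for the constant basis function are immediate. For the others, write

$$
K_x\psi_{jk}(t)=\sum_ma_me^{2\pi\mathrm im(t-2^{-j}k)},\qquad a_m=2^{-j/2}\widehat\psi(2\pi m2^{-j})g_m(x).
$$

The sequence $a$ is supported on $|m|\asymp2^j$, and (3) gives $\sum_m|\nabla^ra_m|\lesssim2^{j(1/2-\nu-r)}$. Repeated summation by parts yields $|K_x\psi_{jk}|\lesssim2^{-j\nu}e_{jk}$. Derivatives and primitives only multiply $a_m$ by a power of $2\pi\mathrm im$. By (3) and the Leibniz rule for differences, $|\nabla^r(1/\overline{g_m})|\lesssim(1+|m|)^{\nu-r}$. So the same argument applies to $U^l_{jk}$.

Rescaling $\mathcal I_j$ to a fixed interval shows that $|\widetilde U^l_{jk}-U^l_{jk}|\lesssim\sup_{\mathcal I_j}|U^l_{jk}|$, with a constant depending only on $R$. The difference is supported in $\mathcal I_j$ and has integral zero. It therefore has a primitive supported in $\mathcal I_j$ and bounded by $C\varrho_j2^{j\nu}e_{jk}$. The remaining assertions follow. $\Box$

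**Proof of Lemma 3.** Write $f^\sharp=\sum_l\varphi_lf_l^\sharp$ as in (10). On $O_l$, this is a polynomial in $x$ of degree less than $R$ with value $f^\sharp_l$ at $x_l$. Thus $\Lambda_lf^\sharp=f_l^\sharp$ and $Tf^\sharp=T_0\sum_l\varphi_lT_lf_l^\sharp$. By (8), this equals $\mathbb Ey$.

Let $u=K_{x_l}F$. The function $U^l_{jk}-\widetilde U^l_{jk}$ is supported in $\mathcal I_j$, annihilates polynomials $\mathsf p$ of degree less than $R$, and is $O(2^{j\nu}e_{jk}(t^*))$. Therefore

$$
\|(T_l-\mathrm{Id})F\|^2\lesssim\sum_j2^{j(2\nu+1)}\inf_{\mathsf p}\|u-\mathsf p\|^2_{L^1(\mathcal I_j)}\lesssim\kappa^{2\nu+1}\sum_j\varrho_j^{-2\nu}\inf_{\mathsf p}\|u-\mathsf p\|^2_{L^2(\mathcal I_j)}.
$$

Split $u$ at frequency $1/\varrho_j$ and apply Taylor's formula to the low-frequency part. The last infimum is then $\lesssim\sum_m|\widehat u_m|^2\min\{1,(\varrho_j|m|)^{2R}\}$. Since $0<\nu<R$, the sum over $j$ is $\lesssim\sum_m|m|^{2\nu}|\widehat u_m|^2\lesssim\|F\|^2$.

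Similarly, by the Cauchy–Schwarz inequality,

$$
\|(T_0-\mathrm{Id})F\|^2\lesssim\kappa\sum_j\varrho_j^{-1}\|F\|^2_{L^1(\mathcal I_j)}\lesssim\kappa\sum_j\int_{\mathcal I_j}F(x)^2\Big(\frac{|x-x^*|}{\varrho_j}\Big)^{1/2}dx\lesssim\kappa\|F\|^2.
$$

Finally, bounded overlap gives

$$
\Big\|\sum_l\varphi_lF_l\Big\|^2\lesssim\sum_l\delta(x_l)\|F_l\|^2. \tag{27}
$$

The $O_l$ are disjoint and have lengths $\asymp\delta(x_l)$, so $\sum_l\delta(x_l)\|\Lambda_lf\|^2\lesssim\|f\|^2$. Inserting these bounds in (10) proves the lemma. $\Box$

**Proof of Lemma 4.**

*Weighted estimates.* Let $E=\sum_{k\in B(j,a)}|c_k|e_{jk}$, and put

$$
\bar\delta=N^{-1}(2^{-a}+\delta_0)^{-\beta}\le 2^{a\beta}/N,\qquad \Pi_a(t)=\max\{2^a|t-t^*|,\ (2^a|t-t^*|)^{-1}\}.
$$

Let $k\in B(j,a)$. By (11) and the triangle inequality, $2^a|t-t^*|\lesssim1+2^j|t-2^{-j}k|$ for all $t$. The same bound holds for $\Pi_a(t)$ when $|t-t^*|>\varrho_j$. Also

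$$
\delta/\bar\delta\le\Pi_a^\beta,\qquad \bar\delta/\delta\le(1+2^a|t-t^*|)^\beta,\qquad E^2\lesssim2^{j/2}\sum_kc_k^2e_{jk}.
$$

Since $\bar\beta\ge\beta+3$, we obtain

$$
\int_{|t-t^*|>\varrho_j}E^2\,\delta\,\Pi_a\lesssim\bar\delta\|c\|^2,\qquad\int\frac{E^2}{\delta}\lesssim\frac{\|c\|^2}{\bar\delta},\qquad\|E\|_\infty^2\lesssim2^j\|c\|^2. \tag{28}
$$

*One profile.* Let $\|c\|=1$, $F=\sum_{k\in B(j,a)}c_k\widetilde U^l_{jk}$ and $w_i=\langle F,\phi_i\rangle$. By Lemma 2, $|F|\lesssim2^{j\nu}E$, and $F$ has a primitive $\mathcal F$ with $|\mathcal F|\lesssim2^{j(\nu-1)}E$ on $[-1,2]$. Also $F=0$ for $|t-t^*|\le\varrho_j$.

Regard the $\phi_i$, $i\in\mathbb Z$, as functions on the real line, and let $\Phi_i=\sum_{i'\le i}\phi_{i'}$. Then $\Phi_i'$ is supported in $J_i$ and is $O(1/\delta(t_i))$. Integration by parts gives $w_i=W_i-W_{i-1}$, where $W_i=-\int\mathcal F\Phi_i'$. Put $\lambda_0=2^j\bar\delta$ and $B=2^{j(2\nu-1)}$. The Cauchy–Schwarz inequality and (28) yield

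$$
\sum_{i=1}^Nw_i^2\lesssim\int F^2\delta\lesssim B\lambda_0,\qquad\sum_{i=1}^NW_i^2\lesssim\int_{-1}^2\frac{\mathcal F^2}{\delta}\lesssim\frac B{\lambda_0},\qquad W_0^2+W_N^2\lesssim B.
$$

Summation by parts gives $|\widehat w(\lambda)|\le|\lambda||\widehat W(\lambda)|+|W_0|+|W_N|$. Use this in (2) for $|\lambda|\le\lambda_0$, and use $|\lambda|^{\alpha-1}\le\lambda_0^{\alpha-1}$ elsewhere. By Parseval's identity,

$$
\begin{aligned}
\mathcal V_\alpha(w)&\lesssim\lambda_0^{\alpha+1}\sum_iW_i^2+\lambda_0^\alpha(W_0^2+W_N^2)+\lambda_0^{\alpha-1}\sum_iw_i^2\\
&\lesssim B\lambda_0^\alpha\le N^{-\alpha}2^{j(2\nu+\alpha-1)+a\alpha\beta_1}.
\end{aligned} \tag{29}
$$

*All profiles.* Let $c$ be supported on $G$, and write $\langle c,\eta\rangle=\sigma\sum_{l,i}w_i^l\varepsilon_{il}$. Let $\gamma_n^2$ be the last expression in (29) at $(j,a)=(j_1,n_3)$. Write $c^n$ for the part of $c$ in $B_n$, and set $F_n(x)=\sum_{k_2}\|c^n_{\cdot k_2}\|\,|\widetilde\psi_{j_2k_2}(x)|$. Since $\mathcal V_\alpha^{1/2}$ is a norm, (29) and Minkowski's inequality give

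$$
\mathcal V_\alpha(w^l)^{1/2}\lesssim\int|\varphi_l|\sum_{n\in G}\gamma_nF_n .
$$

Each value of $n_4$ occurs boundedly often in $G$, because $b_3>0$. Hence $\sum_{n\in G}1/\Pi_{n_4}(x)\lesssim1$. Using the Cauchy–Schwarz inequality and then (28) in the variable $x$, we get

$$
\sum_l\mathcal V_\alpha(w^l)\lesssim\int\Big(\sum_{n\in G}\gamma_nF_n\Big)^2\delta\lesssim\sum_{n\in G}\gamma_n^2\int F_n^2\,\delta\,\Pi_{n_4}\lesssim\sum_{n\in G}\gamma_n^2\frac{2^{n_4\beta_2}}M\|c^n\|^2.
$$

The last sum is at most $v_G\|c\|^2/\sigma^2$, and A.0 concludes the proof. $\Box$

**Proof of Lemma 5.** We begin with one variable. Let $F=\sum\theta_{jk}\psi_{jk}$ and $Z_j=2^{js^*}\|\theta_{j\cdot}\|_p$, with $\|Z\|_q\lesssim1$. Put $u=KF$. We claim that

$$
\|u-Qu\|^2_{H^\nu}\lesssim\Delta \tag{30}
$$

in two cases:

- (a) in the direction $t$, with $K=K_x$;
- (b) in the direction $x$, with $K=\mathrm{Id}$ and $\nu=0$, where the $\theta_{jk}$ may lie in a Hilbert space.

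Let $u_j$ be the contribution of level $j$ and $E_j=\sum_k|\theta_{jk}|e_{jk}$. Then $|u_j^{(r)}|\lesssim2^{j(r-\nu)}E_j$. Let the $i$-th cell belong to $X_h$. We use the inequality $\|\cdot\|_{H^\nu}\lesssim\|\cdot\|^{1-\nu/R}\|\cdot\|_{H^R}^{\nu/R}$.

If $2^j\delta_h\le1$, polynomial interpolation gives $|(u_j-\mathcal L_iu_j)^{(r)}|\lesssim\delta_h^{R-r}\sup_{J_i}|u_j^{(R)}|$ on $J_i$ for $r\le R$. Since $E_j$ varies by a bounded factor on $J_i$,

$$
\|\pi_i(u_j-\mathcal L_iu_j)\|_{H^\nu}\lesssim(2^j\delta_h)^{R-\nu}\|E_j\|_{L^2(J_i)}.
$$

If $2^j\delta_h>1$, bounding $\pi_iu_j$ and $\pi_i\mathcal L_iu_j$ separately gives

$$
\|\pi_i(u_j-\mathcal L_iu_j)\|_{H^\nu}\lesssim\|E_j\|_{L^2(J_i)}+(2^j\delta_h)^{-\nu}\delta_h^{1/2}\sup_{J_i}E_j. \tag{31}
$$

Apply (23), with Hölder's inequality if $p\ge2$ and with $\ell_p\subset\ell_2$ if $p<2$. We get

$$
\Big(\sum_{i\in X_h}\|E_j\|^2_{L^2(J_i)}\Big)^{1/2}\lesssim\Gamma_hZ_j(2^j\delta_h)^{-s'}.
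$$

In case (a), the second term of (31) is dominated by the first, because $\sup_{J_i}E_j\lesssim2^{j/2}\|E_j\|_{L^2(J_i)}$ and $\nu>1/2$. In case (b), the bound $\sup_{J_i}E_j\lesssim2^{j/p}\|E_j\|_{L^p(J_i)}$ and (23) give

$$
\Big(\sum_{i\in X_h}\delta_h\sup_{J_i}E_j^2\Big)^{1/2}\lesssim\Gamma_hZ_j(2^j\delta_h)^{1/p-s}.
$$

Now $0<s'<R-\nu$, and $s>1/p$ in case (b) apart from the endpoint. Bounded overlap and the triangle inequality in $j$ give

$$
\|u-Qu\|_{H^\nu}^2\lesssim\sum_h\Gamma_h^2\Big(\sum_j\mathcal M_{hj}Z_j\Big)^2.
$$

By (24) and (25), this proves (30). At the endpoint $s_2=1/p$, $q=1$, $p\le2$, replace $\mathcal M_{hj}$ by $1$. The inner sum is then bounded and $\Gamma_h$ decreases geometrically, so (30) still holds.

Return to two variables. Each profile $f(\cdot,x)$ has level norms $Z_{j_1}\lesssim\sum_{j_2}2^{-j_2(s_2-1/p)}Z_{j_1j_2}$, so case (a) applies to it. By (27),

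$$
\Big\|f^\sharp-\sum_l\varphi_lf(\cdot,x_l)\Big\|^2\lesssim\Delta_1 .
$$

As an $L^2$-valued function of $x$, $f$ has level norms $Z_{j_2}\lesssim\sum_{j_1}2^{-j_1s_1'}Z_{j_1j_2}$. Case (b) gives $\|f-\sum_l\varphi_lf(\cdot,x_l)\|^2\lesssim\Delta_2$. $\Box$

**Proof of Lemma 6.** Let $I\subset G$. Lemma 4 and a $1/2$-net of the unit sphere, of size at most $5^{|I|}$, give

$$
\mathbb P\{\|\eta_I\|^2>Cv_G(|I|+a)\}\le e^{-a},\qquad a\ge0.
$$

Take $a=2\sum_nk_n\ln(eD_n/k_n)+|G|+\Xi_G+a'$ with $a'\ge0$. Since $\binom Dk\le(eD/k)^k$ and $\sum_{k\ge0}e^{-k}<e$, these probabilities sum over $I\subset G$ to at most $e^{-\Xi_G-a'}$. Integrate in $a'$ and add over the groups. For large $\gamma$, we obtain a random variable $\mathcal Z\ge0$ such that

$$
\|\eta_I\|^2\le\operatorname{pen}(I)+\mathcal Z\quad\text{for all }I\subset\Omega_0,\qquad\mathbb E\mathcal Z\lesssim\mathcal E_3.
$$

Next we prove a pathwise bound. Let $\theta'\in\ell_2$ be arbitrary, let $z=\theta'+\eta$ on $\Omega_0$, and fix $I\subset\Omega_0$. By the definition of $\hat I$,

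$$
\begin{aligned}
\|z_{I\setminus\hat I}\|^2+4\operatorname{pen}(\hat I)&\le\|z_{\hat I\setminus I}\|^2+4\operatorname{pen}(I)\\
&\le2\|\theta'_{I^c}\|^2+2\operatorname{pen}(\hat I)+2\mathcal Z+4\operatorname{pen}(I).
\end{aligned}
$$

Therefore

$$
\begin{aligned}
\|\mathcal H(z)-\theta'\|^2&\le\|\eta_{\hat I}\|^2+\|\theta'_{I^c}\|^2+2\|z_{I\setminus\hat I}\|^2+2\|\eta_I\|^2\\
&\le5\|\theta'_{I^c}\|^2+10\operatorname{pen}(I)+7\mathcal Z.
\end{aligned}
$$

Put $\mathcal O^2=5\|\theta_{I^c}\|^2+10\operatorname{pen}(I)+7\mathcal Z$. Since $1+\sqrt5<4$, the triangle inequality gives $\|\mathcal H(z)-\theta\|\le\mathcal O+4\|\theta'-\theta\|$.

By Lemma 3, the argument of $\mathcal H$ in (14) has this form with

$$
\theta'-\theta=(\mathrm{Id}-T)(\theta^{(k)}-\theta)+T(f^\sharp-f).
$$

Hence

$$
\|\theta^{(k+1)}-\theta\|\le\tfrac12\|\theta^{(k)}-\theta\|+\mathcal O+5\|f^\sharp-f\|.
$$

Iterating and using Lemma 5, we find $\|\widehat f-f\|^2\lesssim\mathcal O^2+\Delta_1+\Delta_2+N^{-2R}$. The last term is $\lesssim\Delta_1$.

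It remains to choose $I$. Discard a group if $\|\theta_G\|^2\le v_G(|G|+\Xi_G)$. In the other groups, keep the coordinates that attain each $\mathcal R_n$. Then intersect with $\Omega_0$, which is a union of blocks. The intersection does not increase the penalty, and it adds at most $\|\theta_{\Omega_0^c}\|^2\lesssim N^{-2s_1'}+M^{-2s_2'}\lesssim\Delta_1+\Delta_2$. Thus $\mathbb E\mathcal O^2\lesssim\mathcal E_1+\mathcal E_2+\mathcal E_3+\Delta_1+\Delta_2$. $\Box$

**Proof of Theorem 2.** We bound the three sums in Lemma 6. We repeatedly use $\min(a^2,a'^2)\le a^\rho a'^{\,2-\rho}$ for $0\le\rho\le2$.

*The sum $\mathcal E_1$.* By (20), $\theta_{n,(i)}\lesssim v_n^{1/2}(z_n/\zeta_n)(D_n/i)^{1/p'}$. Also $k\ln(eD_n/k)\lesssim\sum_{i\le k}(D_n/i)^\epsilon$. Choose $k$ at the crossing point of the two bounds. For $\rho=\tau\pm\epsilon$ this gives

$$
\mathcal R_n\lesssim v_n\sum_{i\le D_n}\min\Big\{\frac{z_n^2}{\zeta_n^2}\Big(\frac{D_n}i\Big)^{2/p'},\Big(\frac{D_n}i\Big)^\epsilon\Big\}\lesssim D_nv_n\Big(\frac{z_n}{\zeta_n}\Big)^\rho D_n^{(\tau/p'-1+3\epsilon)_+}.
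$$

If $\tau<p'$, the last factor is $1$ for small $\epsilon$. Otherwise $1,2\notin S$, and by (21) this factor is absorbed by $2^{-\mu\cdot n}$ in (20). In both cases

$$
\mathcal R_n\lesssim\chi^d\,2^{-\epsilon\sum_{r\notin S}n_r}\min_\pm z_n^{\tau\pm\epsilon}\zeta_n^{\mp\epsilon}. \tag{32}
$$

Fix $n_r$ for $r\notin S$, and sum the minimum in (32) slice by slice.

Suppose $q>\tau$. Take $\epsilon$ so small that $\tau+\epsilon<q$, and also $\tau+\epsilon<p$ if $\xi_2>0$. By (22) and Hölder's inequality, on the $h$-th slice

$$
\sum z_n^\rho\lesssim L_h^{\xi_1(1-\rho/q)+\xi_2(1-\rho/p)}.
$$

The slice therefore contributes $\lesssim L^\xi(1+h_+)^32^{-\epsilon|h-h_0|}$, where $2^{h_0}=L^{-\xi_1/q-\xi_2/p}$. Since $h_0\le0$, the sum over $h$ is $O(L^\xi)$.

Suppose $q\le\tau$. Apply the same argument within one level, with $2^{h_0}=Z_{j_1j_2}L^{-\xi_2/p}\le1$. That level contributes $O(Z_{j_1j_2}^\tau L^\xi)$, and $\sum Z_{j_1j_2}^\tau\le1$.

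Summing (32) over the remaining coordinates, we obtain

$$
\mathcal E_1\lesssim\chi^dL^\xi. \tag{33}
$$

*The sum $\mathcal E_3$.* Write $n'=\sum_{r\notin P}n_r$. Let $\zeta_n^0$ be the value of $\zeta_n$ when the coordinates outside $P$ are set to zero, and let $\zeta^*=L^{-\xi_0/\tau}$. Then (19) reads $\Xi_n=\bar bn'+2\tau\ln_+(\zeta_n^0/\zeta^*)$, so

$$
v_ne^{-\Xi_n}\le\chi^de^{-n'}(\zeta_n^0)^\tau\min\{1,(\zeta^*/\zeta_n^0)^{2\tau}\}.
$$

The number of vectors $(n_r)_{r\in P}$ with $2^h\le\zeta_n^0<2^{h+1}$ is $O(1)$ if $|P|\le1$, and $O(L_h)$ if $|P|=2$. In the first case $\mathcal E_3\lesssim\chi^d$. In the second, $\mathcal E_3\lesssim\chi^dL^{1-\xi_0}=\chi^dL^{(1-\tau/q)_+}$. This is at most $\chi^dL^\xi$, because $|P|=2$ implies $\xi_1\ge1$.

*The sum $\mathcal E_2$.* By (20), $\|\theta_n\|\lesssim v_n^{1/2}D_n^{1/p'}z_n/\zeta_n$. So, for $|\rho-\tau|\le\epsilon$, the $n$-th term of $\mathcal E_2$ is at most a constant times

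$$
\chi^d\,2^{-\mu\cdot n}D_n^{\rho/p'-1}z_n^\rho\,\zeta_n^{\tau-\rho}(1+\Xi_n)^{1-\rho/2}.
$$

By (21), $2^{-\mu\cdot n}D_n^{\tau/p'-1}$ decays geometrically in $n'$. Also $1\le\zeta_n/\zeta_n^0\le2^{Cn'}$. For small $\epsilon$, the term is therefore

$$
\lesssim\chi^d\,2^{-\epsilon n'}\cdot z_n^\rho(\zeta_n^0)^{\tau-\rho}\{1+\ln_+(\zeta_n^0/\zeta^*)\}^{1-\rho/2}. \tag{34}
$$

Fix the coordinates outside $P$, and sum the factor after the dot over the others.

*Case 1: $|P|\le1$.* Here $\zeta^*=1$ and $z_n\le1$. Take $\rho=\tau+\epsilon$ when $\zeta_n^0>1$ and $\rho=\tau-\epsilon$ otherwise. The sum is $O(1)$.

*Case 2: $|P|=2$ and $q>\tau$.* The blocks being summed lie on distinct levels, so their $z_n$ have $\ell_q$ norm at most $1$. Let $2^{h_0}=\zeta^*=L^{-1/q}$. By Hölder's inequality with $\rho=\tau\pm\epsilon$, the blocks with $2^h\le\zeta_n^0<2^{h+1}$ contribute $\lesssim L^{1-\tau/q}(1+|h-h_0|)^22^{-\epsilon|h-h_0|}$. The sum is $O(L^{1-\tau/q})=O(L^\xi)$.

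*Case 3: $|P|=2$ and $q\le\tau$.* Take $\rho=\tau$ when $\zeta_n^0\le1$ and $\rho=\tau+\epsilon$ otherwise. Each term is then $\lesssim z_n^\tau(\ln L)^d$, and $\sum z_n^\tau\le1$.

Summing (34) over the remaining coordinates gives $\mathcal E_2\lesssim\Psi$. Lemma 6 now proves the upper bound, and Theorem 1 gives the last assertion. $\Box$

**Proof of Theorem 3.** (i) The bound (33) does not depend on the partition. For the group $G=(n_1,n_2,m)$, we have $v_G\asymp\chi2^{(b_1-1)n_1+m}$ and $|G|\lesssim1+m$. Hence $\mathcal E_3\lesssim\chi$, and

$$
v_G(|G|+\Xi_G)\lesssim2^{(b_1-1)n_1}(1+n_1+n_2)\cdot\chi2^m(1+m).
$$

Since $s_r=(db_r+\mu_r)/\tau$,

$$
\|\theta_G\|^2\lesssim2^{-2s_1'n_1-2s_2'n_2}\cdot2^{-2dm/\tau}\sum_{n\in G}z_n^2\,2^{-2(\mu_3n_3+\mu_4n_4)/\tau}.
$$

The blocks of $G$ lie on distinct levels, and each value of $n_3$ or $n_4$ occurs boundedly often. So the last sum is $\lesssim W_m$, where, for some $c>0$,

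$$
W_m=\begin{cases}2^{-cm},&P=\emptyset,\\ 1,&|P|=1,\\ (1+m)^{(1-2/q)_+},&|P|=2.\end{cases}
$$

Interpolate between the two bounds with $\rho=\tau\pm\epsilon$. By (21), $\tau s_i'-d(b_i-1)=\mu_i+1-\tau/p'>0$ for $i=1,2$. The sums over $n_1$ and $n_2$ thus converge for small $\epsilon$, and

$$
\mathcal E_2\lesssim\chi^d\sum_{m\ge0}(1+m)^dW_m^{1-d}\min(\varpi_m,\varpi_m^{-1})^{\epsilon/2},\qquad\varpi_m=\chi2^{2m/\tau}(1+m)/W_m.
$$

If $P=\emptyset$, this is $O(\chi^d)$. Otherwise $\varpi_m$ grows at least geometrically and first reaches $1$ at some $m=O(L)$. The sum is then $O(L^d)$ if $|P|=1$ or $q\le2$. If $|P|=2$ and $q>2$, it is $O(L^{d+(1-d)(1-2/q)})=O(L^{1-\tau/q})=O(L^\xi)$. Lemma 6 proves (i).

(ii) We use the two-point argument of Lepski (1990) and Brown and Low (1996). Take $r\in P$. For small $\chi$, there is an $n$ on the $r$-th coordinate axis with $\zeta_n\asymp L^{-1/2}$. Let $\omega\in B_n$ be good, and put $f=c(v_nL)^{1/2}\psi_\omega$. By (20), $f$ lies in the ball for small $c$, and $\|f\|^2\asymp c^2(\chi L)^d$. By (26), if $c$ is small enough,

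$$
\mathbb E_0(d\mathbb P_f/d\mathbb P_0)^2=e^{2\mathcal K(f)}\le e^{Cc^2L}\lesssim\chi^{-(d'-d)/2}.
$$

Let $\tilde f$ satisfy $\mathbb E_0\|\tilde f\|^2\le\chi^{d'}$, and let $\mathcal A=\{\|\tilde f\|>\|f\|/2\}$. Markov's inequality gives $\mathbb P_0(\mathcal A)\lesssim\chi^{d'-d}$. By the Cauchy–Schwarz inequality, $\mathbb P_f(\mathcal A)\lesssim\chi^{(d'-d)/4}$, which is at most $1/2$ for small $\chi$. Hence $\mathbb E_f\|\tilde f-f\|^2\ge\|f\|^2/8$. $\Box$

## References

Akakpo, N. (2016). Multivariate intensity estimation via hyperbolic wavelet selection. arXiv:1611.07237.

Antoniadis, A., Pensky, M., Sapatinas, T. (2014). Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity. *ESAIM: PS* **18**, 1–41.

[B] Benhaddou, R. (2019). Anisotropic functional deconvolution for the irregular design with dependent long-memory errors. arXiv:1912.00478.

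Benhaddou, R. (2026). Minimax estimation for simultaneous deconvolution model in random design using wavelets. arXiv:2611.23439.

Benhaddou, R., Liu, Q. (2019). Anisotropic functional deconvolution with long-memory noise: the case of a multi-parameter fractional Wiener sheet. *J. Nonparametr. Stat.* **31**, 567–595.

Benhaddou, R., Pensky, M., Picard, D. (2013). Anisotropic de-noising in functional deconvolution model with dimension-free convergence rates. *Electron. J. Stat.* **7**, 1686–1715.

Birgé, L., Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

Blumensath, T., Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* **27**, 265–274.

Brown, L. D., Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24**, 2524–2535.

Cai, T. T., Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: phase transition. *Ann. Statist.* **39**, 2330–2355.

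DeVore, R., Nowak, R. D., Parhi, R., Petrova, G., Siegel, J. W. (2025). Optimal recovery meets minimax estimation. arXiv:2502.17671.

Donoho, D. L. (1995). Nonlinear solution of linear inverse problems by wavelet-vaguelette decomposition. *Appl. Comput. Harmon. Anal.* **2**, 101–126.

Johnstone, I. M., Paul, D. (2014). Adaptation in a class of linear inverse problems. arXiv:1310.7149.

Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35**, 454–466.

Pensky, M. (2013). Spatially inhomogeneous linear inverse problems with possible singularities. *Ann. Statist.* **41**, 2668–2697.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Wang, Y. (1997). Minimax estimation via wavelets for indirect long-memory data. *J. Statist. Plann. Inference* **64**, 45–55.

Wishart, J. R. (2013). Wavelet deconvolution in a periodic setting with long-range dependent errors. *J. Statist. Plann. Inference* **143**, 867–881.
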